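# Attack Containment with Compromised Disconnection Units: The Role of the Universal Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**—Containing an attack by disconnection presumes that the units which detect and disconnect can be trusted. This study removes that premise. Up to $k$ subsystems are taken over together with their units, and the other units must limit the damage without ever cutting a link between two intact subsystems. The network is discrete-time, possibly nonlinear, and free of algebraic loops. Its units are deterministic and synchronous, measure their own state and link signals, and can cut a link before a sample takes effect.

For maximum degree $\Delta$ and $k\ge 2\Delta-2$, we determine the best protection attainable without digital signatures. Under an optimal defense, an intact subsystem is exposed to exactly the state sequences that disturbances and link cuts produce in the *universal cover*, the tree obtained by unrolling all cycles of the network. The optimum is attained without any messages. For linear networks with bounded disturbances, we then determine when stability under every link disconnection suffices to keep the intact states bounded. With signatures, it always suffices. Without them, for any $k\ge1$, it suffices for all linear dynamics on a graph if and only if every block containing a cycle has more than $3k$ nodes and is $(2k+1)$-connected. Finally, we show that meshed networks can be impossible to protect even when they dissipate energy under every disconnection.

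## I. Introduction

When part of a networked control system falls to an attacker, the usual response is to cut it off before the damage spreads. This is the containment step of incident handling [2]. In a physical network it requires care. The remaining network must stay stable, and a wrong disconnection takes healthy equipment out of service while leaving the attack in place.

Sasahara, Ishizaki, Imura, and Sandberg [1] formulated this step for dynamical networks. Assuming stability under every admissible disconnection, they designed local residual generators that keep working after any such disconnection. Under a local rank condition, each residual responds only to attacks on its own subsystem. No small-gain condition is needed, so strongly interconnected systems, such as passive ones, are covered. In their model, however, the unit of an attacked subsystem still raises its alarm, and the subsystem is duly removed. Their conclusion notes that the disconnection unit is itself part of the system, and asks for a framework that includes it and draws on network security techniques.

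This study develops such a framework. An attacker who owns a subsystem also owns its detector, its messages, and its breakers, so containment falls to the neighbors. The difficulty is that an abnormal inflow does not incriminate the neighbor that delivers it. An intact neighbor may be passing on what it received, and a compromised one can claim to be doing the same.

We show that this ambiguity has a precise effect. A unit can check that an inflow has a legitimate explanation. With enough compromised nodes around it, it cannot make use of the fact that explanations arriving over different links concern the same subsystems. The network then behaves as if all its cycles had been unrolled into a tree, and this tree can be unstable even when the network is stable under every disconnection.

### Contribution

First, we construct a message-free defense that never cuts a link between intact subsystems. For $k\ge2\Delta-2$, we prove that it is optimal among deterministic defenses without signatures, simultaneously for all safety specifications on a subsystem's state (Theorem 1). Second, for linear networks with finite optimal gain, we give a nearly optimal version with finite memory and local models (Theorem 2). Third, we show that signatures make the stability assumption of [1], imposed on links, sufficient for linear networks (Theorem 3). Fourth, we identify all graphs on which that assumption is sufficient without signatures, for every $k\ge1$ (Theorem 4). Finally, for a class of dissipative networks on regular graphs, we bound the admissible coupling strength and the distance over which wrong disconnections must be tolerated (Proposition 1 and Theorem 5).

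### Related Work

Distributed attack identification [3] and plug-and-play fault diagnosis [4] rely, like [1], on monitors that execute their prescribed algorithms. The schemes in [5], [6] allow falsified measurements or communicated data and give detectability conditions for particular observers. Misbehaving agents in linear iterations can be identified or overcome under connectivity conditions [7], [8]; see also the survey [9]. Our question is different: it concerns the smallest physical damage that any defense can guarantee when the dynamics are given and the attackers may be impossible to identify.

Our tools come from distributed computing. The lower bounds adapt the covering argument of Fischer, Lynch, and Merritt [10], which builds on Angluin [11]. The numbers $3k$ and $2k+1$ are the classical thresholds for Byzantine agreement [12], [13], and Section IV uses the broadcast protocols of [13], [14]. Checking signed reports against a reference model is the idea behind accountability systems [15], and confining Byzantine faults to a bounded radius is due to [16]. Our link tests are assume–guarantee contracts in the sense of, e.g., [17]. Graph covers are also known to limit message-passing algorithms for optimization [18]. To our knowledge, the exact characterization of physical containment by the universal cover is new, as is the block condition of Theorem 4.

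### Organization and Notation

Section II formulates the problems. Section III derives the optimal defense. Section IV treats signatures and connectivity, Section V applies the results to dissipative networks, and Section VI concludes.

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm, and $z[s,t]$ for $(z(s),\dots,z(t))$. Deleting a node set $\mathcal Z$ from a graph $\mathcal G$ leaves $\mathcal G-\mathcal Z$. A graph is $\kappa$-connected if it has more than $\kappa$ nodes and stays connected when fewer than $\kappa$ are deleted. A *block* is a maximal connected subgraph without a cut node. Each block is a single link or is 2-connected, and each cycle lies in one block. The *girth* is the length of a shortest cycle.

## II. Problem Formulation: Attack Containment with Compromised Units

### A. Networked Control System, Local Units, and Link Disconnection

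Let $\mathcal G=(\mathcal N,\mathcal E)$ be a finite connected simple graph with $N\ge3$ nodes and maximum degree $\Delta$. Let $\mathcal N_i$ be the set of neighbors of $i$. Node $i$ carries the subsystem

$$
\Sigma_i:\quad x_i(t+1)=f_i\big(x_i(t),v_i(t),d_i(t)\big),\qquad w_{ij}(t)=g_{ij}(x_i(t)),\quad j\in\mathcal N_i, \tag{1}
$$

with $x_i(0)=0$. Here $w_{ij}$ is the outflow toward $j$, and $v_i=(v_{ij})_{j\in\mathcal N_i}$ is the inflow. The signal $d_i(t)$ ranges over a known nonempty set $\mathcal D_i$ and represents disturbances and legitimate local references. The maps $f_i$ and $g_{ij}$ are arbitrary. The interaction is

$$
v_{ij}(t)=\delta_{ij}(t)\,w_{ji}(t), \tag{2}
$$

where the *schedule* $\delta_{ij}=\delta_{ji}$ is $\{0,1\}$-valued and nonincreasing, with $\delta_{ij}(-1)=1$. A link is *live* at step $t$ if $\delta_{ij}(t-1)=1$. It is *cut* at step $t$ if, in addition, $\delta_{ij}(t)=0$. A *trajectory* of the network $\Sigma$ is a solution of (1) and (2) for some disturbances and some schedule.

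Each node has a unit for detection and disconnection. Step $t$ consists of four phases.

1. Unit $i$ reads $x_i(t)$ and the signals $w_{ji}(t)$ offered on its live links.
2. The units exchange messages over live links, in a prescribed finite number of synchronous rounds.
3. Each unit may cut any of its live links. A link is cut if either end cuts it, and both ends then learn $\delta_{ij}(t)$.
4. The states are updated by (1) and (2).

A *defense* $\Theta$ is a family of deterministic rules that map every possible local history to messages and cuts. It may depend on the entire model. Memory, computation, and message size are unrestricted.

This model differs from that of [1] in several respects. Time is discrete, link signals are measured, and algebraic loops are excluded. Links are cut rather than subsystems, because a compromised subsystem cannot be expected to remove itself.

### B. Premises for Problem Formulation

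In an *execution*, a fixed set $\mathcal Z\subset\mathcal N$, unknown to the other units, is *compromised*. For $j\in\mathcal Z$, the attacker chooses the outflows, messages, and cuts arbitrarily, and separately on each link. The other nodes are *intact*: they obey (1), with arbitrary admissible disturbances, and follow $\Theta$. Digital signatures are unavailable unless stated otherwise.

**Definition 1 (Sound Defense).** A defense is *$k$-sound* if no link between two intact nodes is cut in any execution with $|\mathcal Z|\le k$.

Soundness is the counterpart of the isolation requirement in [1], which forbids alarms at subsystems that are not attacked.

**Definition 2 (Exposure).** The *exposure* $\mathcal X_i^t(\Theta,k)$ is the set of sequences $x_i[0,t]$ that occur in executions with $|\mathcal Z|\le k$ and $i\notin\mathcal Z$.

We call the network *linear* if

$$
f_i=A_ix_i+\sum_{j\in\mathcal N_i}U_{ij}v_{ij}+d_i,\qquad g_{ij}=E_{ij}x_i,\qquad \mathcal D_i=\{d:|d|\le1\}.
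$$

For a linear network, let $\Gamma$ be the supremum of $|x_i(t)|$ over all $i$, $t$, and trajectories. The stability premise of [1] takes the following form.

**Assumption 1.** The state matrix of the linear network is Schur stable for every fixed set of cut links.

We also need *staggered* trajectories. In these, $\delta_{ij}$ and $\delta_{ji}$ are nonincreasing but may differ at one step for each link.

**Lemma 1.** Assumption 1 holds if and only if $\Gamma<\infty$. In that case the staggered trajectories are also uniformly bounded.

*Proof:* If some state matrix $A$ is not Schur stable, then $\sum_m\|A^m\|=\infty$. Since every state is disturbed, $\Gamma=\infty$.

Conversely, the finitely many stable matrices satisfy $\|A^m\|\le M\rho^m$ with common $M\ge1$ and $\rho\in(0,1)$. Enlarge $M$ so that the matrices of the asymmetric patterns satisfy $\|A\|\le M\rho$. A staggered schedule changes at most $2|\mathcal E|$ times, and each asymmetric pattern lasts one step. Hence every $m$-step transition matrix has norm at most $M^{2|\mathcal E|+1}\rho^m$, which is summable. ∎

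### C. Attack Containment Problems

**Problem 1 (Optimal Containment).** Find a $k$-sound defense whose exposures are contained in those of every other $k$-sound defense.

For a linear network, the *gain* of a defense is the supremum of $|x_i(t)|$ over all times, intact nodes, and executions with $|\mathcal Z|\le k$. The network is *$k$-containable* if some $k$-sound defense has finite gain.

**Problem 2 (Sufficiency of Stability).** Determine the pairs $(\mathcal G,k)$ for which Assumption 1 implies $k$-containability.

## III. Proposed Defense and Its Optimality

### A. Covering Networks

A *cover* of $\mathcal G$ is a possibly infinite graph with a map $\pi$ onto $\mathcal N$ that sends the neighbors of each node $p$ bijectively onto $\mathcal N_{\pi(p)}$. Placing a copy of $\Sigma_{\pi(p)}$ at each $p$ yields a covering network. Every copy has its own disturbance, and every link has its own schedule.

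The *universal cover* is the cover that is a tree. Seen from a copy of $i$, its nodes are the walks from $i$ that never immediately retrace a link. We denote its network by $\tilde\Sigma$. Let $\tilde{\mathcal X}_i^t$ be the set of state sequences on $[0,t]$ of a copy of $i$, over all trajectories of $\tilde\Sigma$. This set does not depend on the copy, and its definition involves neither attackers nor units.

Delete a link of the universal cover between a copy of $j$ and a copy of $i$. The component containing the former is the *branch* $\mathcal T_{ji}$, and that copy of $j$ is its *root*. The root has a free port, at which it receives an input and emits $g_{ji}$ of its state. We use two decompositions.

- **(D1)** $\tilde\Sigma$ is a copy of $\Sigma_i$ joined to the branches $\mathcal T_{mi}$ for $m\in\mathcal N_i$.
- **(D2)** $\mathcal T_{ij}$ is a copy of $\Sigma_i$ joined to the branches $\mathcal T_{mi}$ for $m\in\mathcal N_i\setminus\{j\}$.

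### B. Proposed Message-free Defense

Let $\mathcal W_{ji}^t(u)$ be the set of sequences that $\mathcal T_{ji}$ can emit on $[0,t]$ when it receives the input $u$ on $[0,t-1]$. All disturbances and schedules inside the branch are allowed. The proposed defense $\Theta^\star$ sends no messages. Unit $i$ cuts the live link $\{i,j\}$ at step $t$ if and only if

$$
w_{ji}[0,t]\notin\mathcal W_{ji}^t\big(w_{ij}[0,t-1]\big). \tag{3}
$$

The key observation is that everything an intact unit has accepted can be attributed to a branch, whoever actually sent it.

**Lemma 2.** Consider an execution of $\Theta^\star$ with any compromised set, an intact node $i$, a neighbor $m$, and a time $t$. There is a trajectory of $\mathcal T_{mi}$ on $[0,t]$ with input $\delta_{im}w_{im}$ whose output $\hat w_{mi}$ satisfies

$$
\delta_{im}(s)\,\hat w_{mi}(s)=v_{im}(s),\qquad 0\le s<t.
$$

*Proof:* Let $\tau$ be the last $s<t$ with $\delta_{im}(s)=1$. If $\tau=-1$, any trajectory with zero input will do. Otherwise, unit $i$ did not cut the link at step $\tau$. By (3), some trajectory of $\mathcal T_{mi}$ receives $w_{im}[0,\tau-1]$ and emits $w_{mi}[0,\tau]$. Continue it up to $t$ with the stated input, arbitrary admissible disturbances, and no further cuts. The identity holds for $s\le\tau$ by construction, and both sides vanish for $\tau<s<t$. ∎

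### C. Optimality

For the converse, we run an arbitrary defense on a cover. In a *lifted run*, every node $p$ of the cover is intact and uses the rules of $\pi(p)$. In addition, cuts may be *imposed* from outside at prescribed steps. Each end perceives an imposed cut as a cut by the other end. A lifted run is well defined even on an infinite cover, since each round or phase updates a node from its finitely many neighbors.

The next lemma is the covering argument of [10], extended to physical signals and cuts.

**Lemma 3.** Consider a lifted run. Let $\mathcal H$ be a connected component of $\mathcal G-\mathcal Z$, and let $\mathcal H'$ be a subgraph of the cover that $\pi$ maps isomorphically onto $\mathcal H$. Suppose that no cut is imposed on a link of $\mathcal H'$ before step $t$. Then there is an execution on $\mathcal G$ with compromised set $\mathcal Z$ in which, at steps $0,\dots,t$, the nodes of $\mathcal H$ have the same states and take the same decisions as their copies in $\mathcal H'$.

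*Proof:* Give each node of $\mathcal H$ the disturbance of its copy. Every link leaving $\mathcal H$ ends in $\mathcal Z$ and has a unique counterpart leaving $\mathcal H'$. On this link, let the compromised end reproduce the outflows, messages, and cuts that reach $\mathcal H'$ over the counterpart, including imposed cuts. Intact nodes outside $\mathcal H$ are not adjacent to $\mathcal H$ and may have any disturbances.

By induction over phases and rounds, each node of $\mathcal H$ has the same state and local history as its copy, up to the decisions of step $t$. Since the rules are deterministic, the decisions agree. ∎

These lemmas yield the main result.

**Theorem 1.** Consider the network (1), (2) without signatures.

1. For every $k$, the defense $\Theta^\star$ is $k$-sound and $\mathcal X_i^t(\Theta^\star,k)\subset\tilde{\mathcal X}_i^t$ for all $i$ and $t$.
2. If $k\ge2\Delta-2$, every $k$-sound defense $\Theta$ satisfies $\mathcal X_i^t(\Theta,k)\supset\tilde{\mathcal X}_i^t$ for all $i$ and $t$.

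Hence, for $k\ge2\Delta-2$, the defense $\Theta^\star$ solves Problem 1, and the optimal exposure is exactly $\tilde{\mathcal X}_i^t$.

*Proof:* 1) Let $i$ be intact. Join its actual trajectory to the branch trajectories of Lemma 2 for all $m\in\mathcal N_i$, and give the joining links the actual schedules $\delta_{im}$. Lemma 2 states that (2) holds in both directions on these links. By (D1), the result is a trajectory of $\tilde\Sigma$. Thus $x_i[0,t]\in\tilde{\mathcal X}_i^t$.

Now let $i$ and $j$ be intact, and let their link be live at step $t$. Then $v_{ij}(s)=w_{ji}(s)$ for $s<t$. Join the trajectory of $i$ only to the branches with $m\ne j$. By (D2), this is a trajectory of $\mathcal T_{ij}$ that receives $w_{ji}[0,t-1]$ and emits $w_{ij}[0,t]$. Hence unit $j$ does not cut the link. By symmetry, neither does unit $i$.

2) Take any trajectory of $\tilde\Sigma$. Consider the lifted run of $\Theta$ on the universal cover with the same disturbances and with the cuts of this trajectory imposed. Suppose that a link lying over $\{i,j\}$ is live at some step. Apply Lemma 3 at that step, with $\mathcal H'$ equal to this link and

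$$
\mathcal Z=(\mathcal N_i\cup\mathcal N_j)\setminus\{i,j\},\qquad |\mathcal Z|\le2\Delta-2\le k.
$$

Both $i$ and $j$ are intact in the resulting execution, so neither decides to cut their link. The same holds for their copies. Therefore the only cuts in the lifted run are the imposed ones, and the run reproduces the chosen trajectory.

Finally, apply Lemma 3 with $\mathcal H'$ equal to a single copy of $i$ and $\mathcal Z=\mathcal N_i$. Since $\Delta\ge2$, we have $|\mathcal Z|\le\Delta\le k$. Thus the state sequence of this copy belongs to $\mathcal X_i^t(\Theta,k)$. ∎

Theorem 1 shows that $2\Delta-2$ compromised nodes can harm an intact subsystem as much as any larger number can, however large the network is. Against that many, no amount of unsigned communication improves on (3).

For a linear network, let $\tilde\Gamma$ be the supremum of the state norms over all nodes, times, and trajectories of $\tilde\Sigma$. Every trajectory of $\Sigma$ lifts to $\tilde\Sigma$, so $1\le\Gamma\le\tilde\Gamma$.

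**Corollary 1.** For a linear network and $k\ge2\Delta-2$, the least gain of a $k$-sound defense is $\tilde\Gamma$. In particular, the network is $k$-containable if and only if $\tilde\Gamma<\infty$. Moreover, $\tilde\Gamma=\Gamma$ if $\mathcal G$ is a tree, or if all states are scalar with $A_i\ge0$ and $U_{ij}E_{ji}\ge0$.

*Proof:* The first two claims follow from Theorem 1, and a tree is its own universal cover. In the nonnegative case, let $\bar x$ be the trajectory of $\Sigma$ with $d_i\equiv1$ and no cuts. Induction on $t$ gives $|x_p(t)|\le\bar x_{\pi(p)}(t)$ along every trajectory of $\tilde\Sigma$. ∎

### D. Finite-memory Implementation

The test (3) uses the entire past. For linear networks, a bounded window suffices. Let $\mu_m$ be the supremum, over all schedules, of the norm of the $m$-step transition operator of $\tilde\Sigma$ induced by $\sup_p|x_p|$. This number is finite and depends only on finitely many trees of depth $m$.

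**Lemma 4.** We have $\tilde\Gamma<\infty$ if and only if $\mu_m<1$ for some $m$. In that case $\mu_m\le\tilde\Gamma e^{-m/\tilde\Gamma}$ for all $m$.

*Proof:* Every tail of a schedule is a schedule. Hence $\mu_{m+n}\le\mu_m\mu_n$ and $\tilde\Gamma\le\sum_{m\ge0}\mu_m$, which proves sufficiency.

Let $\tilde\Gamma<\infty$, and fix a schedule with transition operators $\Phi(t,s)$. For a finitely supported row vector $c$, put $\|c\|_1=\sum_p|c_p|$. Maximizing $c\,x(t)$ over the disturbances gives

$$
\sum_{s=1}^t\|c\,\Phi(t,s)\|_1\le\tilde\Gamma\|c\|_1. \tag{4}
$$

Let $S_r$ be the sum of the first $r$ terms on the left. Applying (4) at time $r$ to the vector $c\,\Phi(t,r)$ gives $S_r\le\tilde\Gamma(S_r-S_{r-1})$. Thus $S_{r-1}\le e^{-1/\tilde\Gamma}S_r$, and

$$
\|c\,\Phi(t,1)\|_1=S_1\le\tilde\Gamma e^{-(t-1)/\tilde\Gamma}\|c\|_1 .
$$

Any schedule can be delayed by one step, so every $m$-step transition operator has the form $\Phi(m+1,1)$. The bound on $\mu_m$ follows by duality. ∎

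**Theorem 2.** Consider a linear network with $\tilde\Gamma<\infty$. For $\varepsilon>0$, put

$$
B=(1+\varepsilon)\tilde\Gamma,\qquad T=\big\lceil\tilde\Gamma\ln\big(\tilde\Gamma(1+1/\varepsilon)\big)\big\rceil .
$$

There is a message-free defense that is $k$-sound with gain at most $B$ for every $k$. Each unit uses only $B$, $T$, a clock, the last $2T$ samples of its link signals, and the models within distance $2T$.

*Proof:* Consider the windows $[t_0,t_0+2T-1]$ for $t_0=0,T,2T,\dots$. At step $t$, a unit performs the test (3) on $[t_0,t]$ for each window containing $t$. For $t_0>0$, the branch may start from any states of norm at most $B$. For $t_0=0$, it starts from zero. The unit cuts the link if the record is unexplained in some window. Only nodes at depth less than $2T$ in the branch affect a test.

We show by induction on $t$ that $|x_i(t)|\le B$ for every intact $i$. If $t\le2T$, the proof of Theorem 1 applies to the first window and gives $|x_i(t)|\le\tilde\Gamma$. Otherwise, choose $t_0$ with $T<t-t_0\le2T$. Repeat Lemma 2 in this window, using the zero trajectory for links cut at or before $t_0$. Since $|x_i(t_0)|\le B$, joining the branches gives a solution of $\tilde\Sigma$ on $[t_0,t]$ with all initial states bounded by $B$. By Lemma 4,

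$$
|x_i(t)|\le\mu_{t-t_0}B+\tilde\Gamma\le\frac{\varepsilon}{1+\varepsilon}B+\tilde\Gamma=B.
$$

For soundness, omit the branch of an intact neighbor $j$, as in Theorem 1. Because $x_i(0)=0$ and $|x_i(t_0)|\le B$, the resulting solution of $\mathcal T_{ij}$ is admissible in each test of unit $j$. ∎

Each test is a finite family of convex feasibility problems, one for each schedule of the truncated branch. Its cost is bounded in terms of $\Delta$, $T$, and the local dimensions, although it grows rapidly with $T$.

## IV. Containment with Signatures or High Connectivity

This section solves Problem 2. The units can prevent the cycles from being unrolled if neighbors can agree on one account of the whole network.

### A. Link Agreement

A *link agreement* is a procedure with a fixed number of rounds in which each unit $m$ enters a value $u_m$ and each intact unit $i$ obtains a list $(u_m^i)_{m\in\mathcal N}$. We require that $u_i^i=u_i$ and that adjacent intact units obtain the same list. The procedure must work whenever $|\mathcal Z|\le k$ and all links between intact nodes are live.

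**Lemma 5.** If a link agreement exists, there is a $k$-sound defense under which the state of each intact node $i$ is the $i$th component of a staggered trajectory of $\Sigma$.

*Proof:* Each unit maintains a model $(\hat x,\hat\delta)$ of the whole network, with $\hat x(0)=0$ and $\hat\delta(-1)=1$. At each step $t\ge1$, the units run the agreement with

$$
u_m=\big(x_m(t),(\delta_{mj}(t-1))_{j\in\mathcal N_m}\big).
$$

Let $(\xi_m,(b_{mj})_j)$ be the $m$th entry of a unit's list, with malformed entries replaced by zero. The unit sets

$$
\begin{aligned}
\hat\delta_{mj}(t-1)&=b_{mj}\,\hat\delta_{mj}(t-2)\,\hat\delta_{jm}(t-2),\\
\hat v_{mj}(t-1)&=\hat\delta_{mj}(t-1)\,g_{jm}(\hat x_j(t-1)).
\end{aligned}
$$

It accepts $\hat x_m(t)=\xi_m$ if $\xi_m\in f_m(\hat x_m(t-1),\hat v_m(t-1),\mathcal D_m)$. Otherwise, it updates $\hat x_m$ with a fixed element of $\mathcal D_m$. By construction, the model is a staggered trajectory. At every step $t\ge0$, unit $i$ cuts the live link $\{i,j\}$ if and only if

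$$
w_{ji}(t)\ne g_{ji}(\hat x_j(t))\quad\text{or}\quad\hat\delta_{ji}(t-1)=0. \tag{5}
$$

We prove three claims by induction on $t$.

- (a) All links between intact nodes are live at step $t$.
- (b) Adjacent intact units hold the same model.
- (c) The model of an intact unit $i$ satisfies $\hat x_i(t)=x_i(t)$ and $\hat\delta_{ij}(t-1)=\delta_{ij}(t-1)$ for all $j\in\mathcal N_i$.

They hold at $t=0$. Suppose that they hold at $t$. Then (5) is false on every link between intact nodes, which gives (a) at $t+1$. The next agreement therefore works, which gives (b).

For (c), the list of unit $i$ has $b_{ij}=\delta_{ij}(t)$. If this bit is zero, then $\hat\delta_{ij}(t)=0$ and $\hat v_{ij}(t)=0=v_{ij}(t)$. If it is one, then $\hat\delta_{ij}(t-1)=1$ and (5) was false, so $\hat\delta_{ij}(t)=1$ and again $\hat v_{ij}(t)=v_{ij}(t)$. Hence the report $x_i(t+1)$ is accepted. ∎

### B. Containment with Signatures

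Suppose that every unit can sign messages and verify signatures, and that signatures of intact units cannot be forged. Lemma 3 then fails, because the attacker cannot imitate other copies of an intact node.

**Theorem 3.** With signatures, the conclusion of Lemma 5 holds for every $\mathcal G$ and $k$. In particular, every linear network satisfying Assumption 1 is $k$-containable.

*Proof:* We obtain a link agreement by running the protocol of Dolev and Strong [14] for each source $m$, with the step index included in every signature. The source accepts its own value, signs it, and sends it to its neighbors. Another unit accepts a value in round $r$ if it arrives with signatures of $r$ distinct other units, the first being $m$. If the value is new to that unit, it adds its signature and forwards the message in round $r+1$. Since $r\le N-1$, this takes at most $N$ rounds. Each unit outputs its accepted value if there is exactly one, and a default otherwise.

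Suppose that an intact unit accepts a value. An intact neighbor has either signed it, and hence accepted it, or accepts it in the next round. Thus adjacent intact units accept the same values. An intact source accepts only its own value. Lemmas 5 and 1 complete the proof. ∎

### C. Containment without Signatures

We use the following theorem of Dolev [13]. In a $(2k+1)$-connected synchronous network with more than $3k$ nodes, at most $k$ of them compromised, any node can *broadcast* a value in a fixed number of rounds without signatures. This means that all intact nodes obtain the same value, which is the sender's value if the sender is intact.

**Theorem 4.** Let $k\ge1$. Without signatures, the following statements are equivalent.

1. Every linear network on $\mathcal G$ satisfying Assumption 1 is $k$-containable.
2. Every block of $\mathcal G$ that contains a cycle has more than $3k$ nodes and is $(2k+1)$-connected.

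*Proof:* We first assume 2) and construct a link agreement. Broadcast is possible within every block, by Dolev's theorem or, on a single link, by a plain message. A cut link has a compromised end and is treated as silence from that end.

For a block $\mathcal B$ and a node $c\in\mathcal B$, let $\mathcal S(c,\mathcal B)$ be the set of nodes still connected to $c$ after the links of $\mathcal B$ are deleted. For fixed $\mathcal B$, these sets partition $\mathcal N$. Moreover, $\mathcal S(c,\mathcal B)$ is the disjoint union of $\{c\}$ and the sets $\mathcal S(c',\mathcal B')$, where $\mathcal B'\ne\mathcal B$ contains $c$ and $c'\in\mathcal B'\setminus\{c\}$.

At stage $|\mathcal S(c,\mathcal B)|$, unit $c$ broadcasts in $\mathcal B$ a list indexed by $\mathcal S(c,\mathcal B)$. The list consists of $u_c$ and the results of the earlier broadcasts $(c',\mathcal B')$, with malformed results replaced by a default. The final list of unit $i$ consists of $u_i$ and the results of all broadcasts by other nodes in blocks containing $i$. If $i$ and $j$ are intact and adjacent in $\mathcal B$, each of their lists is the concatenation of the results of all broadcasts in $\mathcal B$. This is a link agreement, so Lemmas 5 and 1 give 1).

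We next suppose that a block $\mathcal B$ violates 2). We construct a cycle $\mathcal C$ in $\mathcal B$, a set of *marked* links of $\mathcal B$, a link set $\mathcal E_0$, and disjoint sets $\mathcal Z_n$ of at most $k$ nodes each, with the following properties.

- (i) $\mathcal C$ contains exactly one marked link and no link of $\mathcal E_0$.
- (ii) Each $\mathcal G-\mathcal Z_n$ contains no link of $\mathcal E_0$, and each of its cycles has an even number of marked links.
- (iii) Every node, and every link outside $\mathcal E_0$, belongs to some $\mathcal G-\mathcal Z_n$.

*Case 1: $\mathcal B$ has at most $3k$ nodes.* Take any cycle $\mathcal C$ in $\mathcal B$ and split its nodes into three nonempty arcs of at most $k$ nodes. Extend the arcs to a partition $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$ of the nodes of $\mathcal B$ into sets of size at most $k$. Mark the links between $\mathcal Z_1$ and $\mathcal Z_2$, and let $\mathcal E_0=\emptyset$. Deleting $\mathcal Z_1$ or $\mathcal Z_2$ removes all marked links. A cycle of $\mathcal B-\mathcal Z_3$ crosses between $\mathcal Z_1$ and $\mathcal Z_2$ an even number of times. Every link misses one of the three sets. Thus (i)–(iii) hold.

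*Case 2: $\mathcal B$ has more than $3k$ nodes.* Then $\mathcal B$ has an inclusion-minimal separating set of at most $2k$ nodes. This set has at least two nodes, since $\mathcal B$ is 2-connected. Split it into nonempty sets $\mathcal Z_1,\mathcal Z_2$ of size at most $k$, and let $\mathcal P,\mathcal Q$ be two components left by its deletion. By minimality, every separating node has a neighbor in both. Join a node of $\mathcal Z_1$ to a node of $\mathcal Z_2$ by one path through $\mathcal P$ and one through $\mathcal Q$. These paths form $\mathcal C$.

Mark the links between $\mathcal Z_1$ and $\mathcal P$, and let $\mathcal E_0$ consist of the links between $\mathcal Z_1$ and $\mathcal Z_2$. Deleting $\mathcal Z_1$ removes all marked links. In $\mathcal B-\mathcal Z_2$, the marked links are exactly those leaving $\mathcal P$, so a cycle uses an even number of them. Again (i)–(iii) hold.

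Now number the nodes of $\mathcal C$ consecutively as $1,\dots,\ell$, with $\{\ell,1\}$ marked. Choose $\alpha$ with $1<2\alpha<1/\cos(\pi/2\ell)$. Take scalar subsystems with $w_{ij}=x_i$ and

$$
\begin{aligned}
x_1(t+1)&=\alpha\big(x_1(t)-v_{1\ell}(t)\big)+d_1(t),\\
x_m(t+1)&=\alpha\big(x_m(t)+v_{m,m-1}(t)\big)+d_m(t),\qquad 2\le m\le\ell,
\end{aligned}
$$

and $x_i(t+1)=d_i(t)$ off the cycle. If no link of $\mathcal C$ is cut, the eigenvalues on the cycle are $\alpha(1+\omega)$ with $\omega^\ell=-1$. Their moduli are at most $2\alpha\cos(\pi/2\ell)<1$. If a link of $\mathcal C$ is cut, they all equal $\alpha<1$. Hence Assumption 1 holds.

Consider the cover with nodes $(i,\sigma)$, $\sigma=\pm1$, in which marked links reverse $\sigma$ and the other links preserve it. By (ii), the preimage of each component of $\mathcal G-\mathcal Z_n$ consists of two isomorphic copies. Take the lifted run of any $k$-sound defense with $d_{(i,\sigma)}\equiv\sigma$ and with cuts imposed at step $0$ on the links over $\mathcal E_0$.

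By Lemma 3, (ii), and (iii), no other link is ever cut. Moreover, every state in this run is the state of an intact node in an execution with at most $k$ compromised nodes. By (i), however,

$$
x_{(m,\sigma)}(t)=\sigma\sum_{s=0}^{t-1}(2\alpha)^s,\qquad 1\le m\le\ell,
$$

which is unbounded. Thus 1) fails. ∎

Theorem 4 solves Problem 2. Its condition is not monotone in the link set. It holds for every $k$ on a radial network, but adding one link makes it fail already for $k=1$. The zero couplings in the counterexample are inessential, since Assumption 1 and the instability of the finite cover both survive small perturbations.

## V. Application to Meshed Networks with Energy-conserving Interaction

Passivity is suggested in [1] as a way to obtain stability under disconnection in large networks. We examine whether energy dissipation also provides containment.

### A. Network Model

Let $\mathcal G$ be $\Delta$-regular with $\Delta\ge3$. Consider the scalar subsystems

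$$
x_i(t+1)=(1-h)x_i(t)+b\sum_{j\in\mathcal N_i}\sigma_{ij}v_{ij}(t)+d_i(t),\qquad w_{ij}=x_i, \tag{6}
$$

with $\sigma_{ij}=-\sigma_{ji}\in\{\pm1\}$, $0<h<1$, $b>0$, and $|d_i|\le1$. This is an Euler discretization of damped storage elements with a lossless interconnection. We assume

$$
\beta:=\sqrt{(1-h)^2+b^2\Delta^2}<1.
$$

For any set of cut links, the state matrix is $(1-h)I+bK$, where $K$ is skew-symmetric and $\|K\|\le\Delta$. Its spectral norm is therefore at most $\beta$. Thus the energy $\sum_ix_i^2$ is a common Lyapunov function, and Assumption 1 holds.

### B. Admissible Coupling Strength

**Proposition 1.** For (6), we have $\tilde\Gamma\le1/(h-b\Delta)$ if $b\Delta<h$, and $\tilde\Gamma=\infty$ if $b(\Delta-2)\ge h$.

*Proof:* The first claim follows from $\mu_1\le1-h+b\Delta$.

For the second, orient the universal cover toward one of its ends, so that each node has one parent and $\Delta-1$ children. Since the cover is a tree, there are signs $s_p=\pm1$ with $s_q=\sigma_{pq}s_p$ whenever $q$ is a child of $p$. Then $\sigma_{pq}s_q$ equals $s_p$ if $q$ is a child of $p$, and $-s_p$ if $q$ is its parent. Hence $s$ is an eigenvector of the uncut cover with eigenvalue $1-h+b(\Delta-2)\ge1$. The disturbance $d\equiv s$ gives $|x_p(t)|\ge t$ for all $p$. ∎

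Dissipation permits couplings $b$ of order $\sqrt h/\Delta$. By Corollary 1, containment against $2\Delta-2$ compromised nodes requires $b<h/(\Delta-2)$. This is the small-gain condition $b\Delta<h$ up to the factor $\Delta/(\Delta-2)$.

For example, take $\Delta=3$, $h=0.02$, and $b=0.05$. Then $\beta^2=0.9829$, whereas the cover has the eigenvalue $1.03$. On every cubic graph, this network is not $4$-containable without signatures. With signatures, it is $k$-containable for every $k$ by Theorem 3.

### C. Unavoidable Wrong Disconnections

One may instead accept some wrong disconnections near the attackers. A defense has *collateral radius* $r$ if, whenever $|\mathcal Z|\le k$, every cut link has an end within distance $r$ of $\mathcal Z$. Radius zero is soundness.

**Theorem 5.** Consider (6) with $\beta<1$ and $b(\Delta-2)\ge h$, without signatures. Let $r\ge0$ be an integer.

1. If $\mathcal G$ has girth at least $2r+3$ and $k\ge2(\Delta-1)^{r+1}$, no defense has both collateral radius $r$ and finite gain.
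2. If $2b\Delta\sqrt k\,\beta^r\le1-\beta$, some message-free defense has both.

*Proof:* 1) Take a defense with collateral radius $r$. Consider its lifted run on the universal cover, with no imposed cuts and with $d\equiv s$ from Proposition 1. For a link of the cover lying over $\{i,j\}$, let $\mathcal H$ be induced by the nodes of $\mathcal G$ within distance $r$ of $\{i,j\}$. Let $\mathcal Z$ be the set of nodes at distance $r+1$, so that $|\mathcal Z|\le2(\Delta-1)^{r+1}\le k$.

The graph $\mathcal H$ has a spanning tree of diameter at most $2r+1$. By the girth condition it has no other links, so it lifts isomorphically through the given link. Both $i$ and $j$ are farther than $r$ from $\mathcal Z$, and Lemma 3 shows that the given link is never cut. This holds for every link, so $|x_p(t)|\ge t$ for all $p$. By Lemma 3, these are states of intact nodes in executions with $|\mathcal Z|\le k$.

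2) Let unit $i$ cut $\{i,j\}$ when $|w_{ji}(t)|>\theta:=2\Gamma$. All accepted inflows are bounded by $\theta$, so the gain is at most $(1+b\Delta\theta)/h$.

In any execution, the intact states satisfy $x(t+1)=A(t)x(t)+d(t)+e(t)$. Here $A(t)$ contains only the uncut links between intact nodes, and $e(t)$ collects the inflows accepted from $\mathcal Z$. If node $i$ has $n_i$ compromised neighbors, then $|e_i(t)|\le b\theta n_i$, with $n_i\le\Delta$ and $\sum_in_i\le k\Delta$. Hence $|e(t)|\le b\theta\Delta\sqrt k$.

The response to $d$ is at most $\Gamma=\theta/2$ at each node. A node farther than $r$ from $\mathcal Z$ is reached by $e$ only through products of at least $r$ matrices $A(\cdot)$. Its response to $e$ is therefore at most

$$
\frac{\beta^r}{1-\beta}\,b\theta\Delta\sqrt k\le\frac\theta2 .
$$

Its state never exceeds $\theta$, so no link between two such nodes is cut. ∎

For fixed $h$, $b$, and $\Delta$ in this range, the least collateral radius compatible with finite gain is thus of order $\log k$ on graphs of girth at least $2\log_{\Delta-1}k+1$.

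## VI. Conclusion

This study has treated containment when the detection and disconnection units can themselves be compromised. Without signatures and for $k\ge2\Delta-2$, the best deterministic defense that avoids wrong disconnections exposes an intact subsystem exactly to the behavior of the universal cover. For linear networks, stability under link disconnection guarantees containment when signatures are available. Without them, it does so precisely on the graphs of Theorem 4.

Several questions remain open. For $k<2\Delta-2$, we have not determined the optimal exposure of a given network. The tests of Theorem 2 are finite but expensive. The results also do not cover randomized defenses, reconnection, or continuous-time models with algebraic interaction, such as the distribution network model in [1].

## Appendix: Containment with Measurement Errors

For linear networks, the criterion of Corollary 1 does not depend on exact measurements.

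**Proposition 2.** Consider a linear network in which each unit reads only the incoming and outgoing signals on its own links, with errors of norm at most $\nu$. Put $u=\max_i\sum_j\|U_{ij}\|$. There is a message-free defense that is $k$-sound with gain at most $(1+3u\nu)\tilde\Gamma$ for every $k$.

*Proof:* Let bars denote the readings of unit $i$. The unit keeps its link to $m$ as long as some solution of $\mathcal T_{mi}$ with input $\bar w_{im}$ emits a sequence within $\nu$ of $\bar w_{mi}$ at every step so far. In this solution, disturbances may have norm up to $1+2u\nu$ at the root and $1+3u\nu$ elsewhere.

Join these solutions to the trajectory of an intact node $i$, as in Lemma 2 and Theorem 1. Replacing the input $\bar w_{im}$ by $w_{im}$ is compensated by changing the disturbance at the root of the branch by at most $u\nu$. The accepted inflows of $i$ differ from the branch outputs by at most $2\nu$, which is compensated by changing $d_i$ by at most $2u\nu$. We obtain a solution of $\tilde\Sigma$ with all disturbances bounded by $1+3u\nu$. This proves the gain bound.

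For soundness, omit the branch of an intact neighbor $j$, and replace the inflow $w_{ji}$ by the reading of unit $j$. The total change in $d_i$ is still at most $2u\nu$. The resulting solution of $\mathcal T_{ij}$ emits the true $w_{ij}$, so it passes the test of unit $j$. ∎

Zero error is one possible realization, so the lower bound of Theorem 1 remains valid. For $k\ge2\Delta-2$, containability is therefore still equivalent to $\tilde\Gamma<\infty$.
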